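# The Sharp Wasserstein Modulus of Diffusion Stein Discrepancies

Claude

*Autonomous unpublished manuscript*

**Abstract.** A diffusion Stein discrepancy of size $\epsilon$ is known to certify a Wasserstein error of order $\epsilon\log(1/\epsilon)$, and the logarithm reflects a real irregularity of the usual solution to the Stein equation. We show that this is nevertheless not the true rate. In dimensions two and three, for every sufficiently regular fast-coupling diffusion, the worst-case error has exact order $\epsilon\log(1/\epsilon)/\log\log(1/\epsilon)$. The upper bound uses approximate solutions that are not gradients and depend nonlinearly on the test function. We prove that every linear solution scheme loses the full logarithm. The matching lower bound holds in every dimension $d\ge2$ and is attained by weighted samples. For $d\ge4$, a gap of $\log\log(1/\epsilon)$ remains.

## 1. Introduction

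Let $P$ be a target distribution on $\mathbb R^d$, $d\ge2$, whose density $p$ is known up to a constant, and let $Q$ be an approximation with finite mean, such as a weighted sample. The $L^1$ Wasserstein distance $W(Q)$ from $Q$ to $P$ is a natural measure of error, but evaluating it requires integration under $P$. The Stein discrepancy $\mathcal S(Q)$ of Gorham and Mackey [7] does not. Its value as a certificate is described by the modulus
$$\omega(\epsilon)=\sup\{W(Q):\mathcal S(Q)\le\epsilon\}.$$

Gorham, Duncan, Vollmer and Mackey [6] built such discrepancies from Itô diffusions with fast Wasserstein decay. They proved $\omega(\epsilon)\le C\epsilon\log(1/\epsilon)$ for coefficients with three bounded derivatives, and $\omega(\epsilon)\le C\epsilon^{1/3}$ for constant noise and a merely Lipschitz drift. They trace the logarithm to an example of Raič [14], in which the usual solution of the Stein equation has unbounded second derivatives. That example concerns one solution, whereas the discrepancy optimizes over all vector fields. We know of no later improvement of the logarithmic bound; see [10] for a recent account of the subject.

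Our main contribution is to show that the other solutions help, and to determine by how much. Put
$$\Lambda(\epsilon)=\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}.$$
Under the assumptions of Section 2,
$$\omega(\epsilon)\asymp\epsilon\,\Lambda(\epsilon)\qquad\text{as }\epsilon\to0,\quad d\in\{2,3\}.\tag{1}$$
The lower bound in (1) holds for all $d\ge2$.

Our second contribution is a barrier. In every dimension $d\ge 2$, any approximate solution of the Stein equation that is linear in the test function loses the full logarithm. Thus the construction of [6] is optimal among linear ones, although its conclusion is not optimal. As a by-product of the proof of (1), we also replace the rate $\epsilon^{1/3}$ by $\epsilon\log(1/\epsilon)$ in every dimension, with no added hypothesis.

Section 2 states the results, Section 3 checks their assumptions, and Section 4 treats finite samples. Section 5 discusses related work and the case $d\ge4$. The proofs are in the appendices.

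**Notation.** We write $|\cdot|$ for the Euclidean or Frobenius norm, $M_0(g)=\sup|g|$, and $M_k(g)$ for the Lipschitz constant of $\nabla^{k-1}g$. Set $\|g\|=\max_{k\le2}M_k(g)$. The constant $C$ depends only on the dimension, the target and the operator, and may change between occurrences.

For a symbol $\sigma$, $\sigma(D)$ is the Fourier multiplier sending $e^{i\langle\xi,x\rangle}$ to $\sigma(\xi)e^{i\langle\xi,x\rangle}$. Fix a smooth, radially non-increasing $\varphi$ that equals $1$ for $|\xi|\le1$ and $0$ for $|\xi|\ge2$. Put
$$L_j=\varphi(2^{-j}D),\qquad\Theta_N(\xi)=\varphi(\xi/N)-\varphi(\xi).$$
Then $M_0(F-L_jF)\le C2^{-j}M_1(F)$. Finally, fix a smooth compactly supported $\chi\ge0$ with $\sum_{z\in\mathbb Z^d}\chi(\cdot-z)=1$.

## 2. Stein's method beyond gradient solutions

### 2.1. Fixing the Stein operator

Let $m=a+c$ be the sum of the covariance and stream coefficients of a diffusion targeting $P$. The diffusion Stein operator and classical discrepancy of [6] are
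$$\mathcal Tg=\frac1p\operatorname{div}(pmg)=\sum_{i,j}m_{ij}\partial_ig_j+\langle v,g\rangle,\qquad
\mathcal S(Q)=\sup_{\|g\|\le1}|\mathbb E_Q[\mathcal Tg]|.$$
Here $v_j=p^{-1}\sum_i\partial_i(pm_{ij})$ is twice the drift. The other norms allowed in [6] change $\mathcal S$ by constant factors.

**Assumption A.** $P$ has finite mean and a positive density. The functions $\log p$ and $m$ have locally Lipschitz first derivatives, and $m$ and $v$ are Lipschitz.

Under this assumption $\mathbb E_P[\mathcal Tg]=0$ whenever $\|g\|<\infty$ [6, Prop. 3]. The next assumption is what we use from fast coupling.

**Assumption B.** The quantities $M_2(\log p)$, $M_2(m)$ and $M_0(m^{-1})$ are finite. There is $s_0<\infty$ such that, for every smooth $h$ with $M_1(h)\le1$ and $M_2(h)<\infty$, the Stein equation
$$\mathcal Tg_h=h-\mathbb E_P[h]$$
has a solution with $M_0(g_h)\le s_0$ and, unless $m$ is constant, $M_1(g_h)\le s_0$.

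### 2.2. Lower bounding the diffusion Stein discrepancy

Our first theorem, proved in Appendix A, gives the upper half of (1).

**Theorem 1** (Improved Wasserstein control). *Under Assumptions A and B, every $Q$ with finite mean and every $\epsilon\in(0,e^{-e}]$ satisfy*
$$W(Q)\le C\epsilon+C\,\mathcal S(Q)\cdot\begin{cases}\Lambda(\epsilon),&d\in\{2,3\},\\ \log(1/\epsilon),&d\ge4.\end{cases}$$

The improvement rests on the following fact about the divergence equation, proved in Appendix B.

**Proposition 2** (Sublogarithmic solutions). *Let $d\in\{2,3\}$ and let $n$ be a sufficiently large integer. For every $F$ with $M_1(F)\le1$ there are an integer $n'\ge n$ and a smooth vector field $G$ such that*
$$\operatorname{div}G=(L_{n'}-L_0)F,\qquad M_0(G)+M_1(G)\le Cn,\qquad M_2(G)\le \frac{Cn}{\log n}.$$

*Remark.* The gradient solution can gain a constant in $M_2$ at each of the $n$ dyadic scales. We group the scales into blocks of length proportional to $\log n$. We then solve on each block so that its Hessian has only a bounded component along the Hessian already accumulated. The other components are much larger, but they add in squares.

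### 2.3. Limits to further improvement

The next theorem, proved in Appendix C, gives the lower half of (1). It needs no coupling hypothesis, so no choice of regular diffusion avoids it.

**Theorem 3** (Unavoidable loss). *Let $d\ge2$ and suppose Assumption A holds. For every sufficiently small $\epsilon$ there is a distribution $Q$ with*
$$|dQ/dP-1|\le\epsilon^{1/3},\qquad\mathcal S(Q)\le\epsilon,\qquad W(Q)\ge C^{-1}\epsilon\,\Lambda(\epsilon).$$

*Remark.* By the uniform boundedness principle, applied to the functionals $h\mapsto(\mathbb E_Q[h]-\mathbb E_P[h])/\epsilon$, there is a Lipschitz $h$ whose Stein equation has no solution at all with $\|g\|<\infty$.

The solutions in Proposition 2 depend nonlinearly on the data. Appendix D shows that linear constructions cannot achieve the same saving.

**Theorem 4** (Linear schemes lose the full logarithm). *Let $d\ge2$ and suppose Assumption A holds. Let $\mathcal R$ be a linear map from compactly supported Lipschitz functions to vector fields such that*
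$$\|\mathcal Rh\|\le K\,M_1(h),\qquad M_0\big(\mathcal T\mathcal Rh-h+\mathbb E_P[h]\big)\le\epsilon\,M_1(h).$$
*If $\epsilon$ is sufficiently small, then $K\ge C^{-1}\log(1/\epsilon)$.*

The smoothed solutions behind [6, Thm. 7] form such a scheme, with $K\le C\log(1/\epsilon)$.

## 3. Sufficient conditions

We use the following part of [6, Thm. 5]. Suppose a diffusion with Lipschitz coefficients and invariant law $P$ has an integrable Wasserstein decay rate $r$. Then the Stein equation has a solution with $M_0(g_h)\le M_1(h)\int_0^\infty r$. Suppose also that the drift and diffusion coefficients have bounded, locally Lipschitz second derivatives and that the diffusion coefficient has a bounded right inverse. Then $M_1(g_h)\le CM_1(h)$ for $h\in C^2$ with bounded second derivatives.

**Example 1** (Constant coefficients). Suppose that $P$ has finite mean and a positive $C^1$ density, $m$ is constant, the drift is Lipschitz, and the decay rate is integrable. This is the setting of [6, Thm. 6].

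If $mw=0$, then $\langle w,aw\rangle=0$, so $aw=cw=0$. The coordinate $\langle w,\cdot\rangle$ is then constant along the diffusion, and decay forces $w=0$. Hence $m$ is invertible, $\nabla\log p$ is Lipschitz, and both assumptions hold. This covers the logistic regression, Huber regression and Gaussian mixture examples of [6].

**Example 2** (Non-constant coefficients). Under the hypotheses of the second Stein factor bound, $m^{-1}$ is bounded because $\langle w,mw\rangle=\langle w,aw\rangle$. Both assumptions then hold if $M_1(m)$, $M_2(m)$ and $M_2(\log p)$ are finite. This covers the Student's t regression example of [6].

## 4. Computable discrepancies

The loss persists for the finite samples on which discrepancies are computed. The following corollary is proved in Appendix E.

**Corollary 5** (Weighted samples). *Suppose Assumption A holds and $P$ has a finite third moment. For all large $n$ there is a weighted sample $Q_n$ of at most $n$ points with*
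$$\mathcal S(Q_n)\le Cn^{-1/d},\qquad W(Q_n)\ge C^{-1}n^{-1/d}\frac{\log n}{\log\log n}.$$
*If $d\in\{2,3\}$ and Assumption B also holds, then the supremum of $W(Q_n)/\mathcal S(Q_n)$ over all such samples has exact order $\log n/\log\log n$.*

A $t$-spanner discrepancy lies between $\mathcal S(Q_n)$ and $\kappa_dt^2\mathcal S(Q_n)$ [6, Prop. 13]. The corollary therefore also holds for the $2$-spanner discrepancy computed by the linear programs of [6].

## 5. Connections and conclusions

**Regularity of Stein solutions.** For Gaussian targets, Gallouët, Mijoule and Swan [5] proved that the usual solution has a log-Lipschitz gradient, and they showed through Raič's example that this is optimal for that solution. Fang, Shao and Xu [4] obtained related logarithmic bounds for Langevin diffusions. Theorem 4 extends the obstruction to all linear schemes, and Theorem 1 shows that it does not determine the modulus.

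**The divergence equation.** Bounded functions need not be divergences of Lipschitz fields [11, 13], a fact closely related to Ornstein's non-inequality [12]. Appendix C draws on the laminates of Conti, Faraco and Maggi [3] and on the Riesz products of Kazaniecki and Wojciechowski [9], who obtained a lower bound $(\log N)^{1/2}$ in Ornstein's problem for polynomials of degree $N$. For the Wasserstein distance one must also construct a test function whose gradient stays bounded.

Bourgain and Brezis [2] showed that nonlinear solutions of the divergence equation can outperform all linear ones, and Appendix D uses the same classical averaging device as they do. Choosing each increment nearly orthogonal to the current sum is an idea from Uchiyama's proof of the Fefferman–Stein decomposition [15].

**Higher dimensions.** For $d\ge4$ we prove only
$$C^{-1}\epsilon\Lambda(\epsilon)\le\omega(\epsilon)\le C\epsilon\log(1/\epsilon).$$
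The obstacle is Lemma 6 below, which fails for $d=4$. The map $X(\xi)=(\xi_2^2,\xi_1\xi_3,\xi_2\xi_4,\xi_3^2)$ satisfies $X(\xi)=s^2t^2\xi$ at $\xi=(s^4,s^3t,st^3,t^4)$, and $s^2t^2$ is not a linear function of $\xi$ on this curve. Whether (1) holds in all dimensions remains open.

## Appendix A. Proof of Theorem 1

Write $\mathcal S=\mathcal S(Q)$, $W=W(Q)$ and $\mu(F)=\mathbb E_Q[F]-\mathbb E_P[F]$. Put $\beta=\nabla\log p$ and $\mathcal T_0G=\operatorname{div}G+\langle\beta,G\rangle$. Since $\mathcal T_0G=\mathcal T(m^{-1}G)$ and $\|m^{-1}\|<\infty$,
$$|\mu(\mathcal T_0G)|\le C\|G\|\,\mathcal S,\qquad|\mu(F)|\le M_1(F)\,W.\tag{2}$$
Fix $h$ as in Assumption B. The supremum of $\mu(h)$ over such $h$ is $W$.

**Reduction to a small residual.** Let $\phi_s$ be a standard mollifier supported in the ball of radius $s\in(0,1)$. Until $s$ is fixed below, constants do not depend on it. Put $g^s=g_h*\phi_s$, so that $\|g^s\|\le Cs^{-2}$, and let
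$$F=h-\mathbb E_P[h]-\mathcal Tg^s.$$
Convolving the Stein equation with $\phi_s$ gives
$$F(x)=(h-h*\phi_s)(x)+\int\Big[\langle v(y)-v(x),g_h(y)\rangle+\sum_{i,j}(m_{ij}(y)-m_{ij}(x))\,\partial_i(g_h)_j(y)\Big]\phi_s(x-y)\,dy.$$
The sum vanishes when $m$ is constant. Since $v$ and $m$ are Lipschitz and $\int|\nabla\phi_s|\le C/s$, we obtain
$$M_0(F)\le Cs,\qquad M_1(F)\le C,\qquad\mu(h)\le Cs^{-2}\mathcal S+\mu(F).\tag{3}$$

**Low frequencies.** Let $J\ge1$ and $U_t=e^{t\Delta}L_JF$. By (3) and standard convolution estimates,
$$M_0(U_t)\le Cs,\qquad M_1(U_t)\le C\min(1,st^{-1/2}),$$
$$M_2(U_t)+\sqrt t\,M_3(U_t)\le C\min(t^{-1/2},2^J).$$
Let $\tilde\beta=\beta*\phi_1$. Its derivatives of positive order are bounded, and $\beta-\tilde\beta$ is bounded and Lipschitz. Put $k_t=e^{-t|\tilde\beta|^2}$ and $K_t=k_t\tilde\beta$. Both $k_t$ and $\sqrt tK_t$ are Schwartz functions of $\sqrt t\tilde\beta$. Hence, for $t\le1$ and $j\in\{1,2\}$,
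$$M_0(k_t)\le1,\quad M_j(k_t)\le C\sqrt t,\quad M_0(K_t)\le Ct^{-1/2},\quad M_j(K_t)\le C.$$

Define
$$G=\int_0^s(K_tU_t-k_t\nabla U_t)\,dt.$$
The product rule gives $M_0(G)+M_1(G)\le C\sqrt s$ and
$$M_2(G)\le C+C\int_0^st^{-1/2}\min(t^{-1/2},2^J)\,dt\le CJ.$$
Because $-\partial_t(k_tU_t)=k_t(|\tilde\beta|^2-\Delta)U_t$,
$$\mathcal T_0G=L_JF-k_sU_s+\int_0^s\big(U_t\operatorname{div}K_t-\langle\nabla k_t,\nabla U_t\rangle\big)dt+\langle\beta-\tilde\beta,G\rangle.$$
Each of the last three terms has Lipschitz constant at most $C\sqrt s$. By (2), $\mu(L_JF)\le CJ\mathcal S+C\sqrt s\,W$. Fix $s$ so that the last coefficient is at most $1/4$. Then
$$\mu(h)\le CJ\mathcal S+W/4+\mu(F-L_JF).\tag{4}$$

Take $J=\lceil\log_2(1/\epsilon)\rceil$. The last term is then at most $C\epsilon$. Taking the supremum over $h$ proves the logarithmic bound in every dimension.

**High frequencies for $d\in\{2,3\}$.** Let $n$ be large, and now take $J=\lceil3\log_2n\rceil$. Apply Proposition 2 to a constant multiple of $2^JF(2^{-J}\cdot)$ and rescale. This gives a new field $G$ with
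$$\operatorname{div}G=H:=(L_{J+n'}-L_J)F,\qquad M_0(G)+M_1(G)\le Cn^{-2},\qquad M_2(G)\le\frac{Cn}{\log n}.$$

Let $\vartheta=\varphi(\tilde\beta/n)$. Then $M_1(\vartheta)+M_2(\vartheta)\le C/n$, and $|\beta|\le Cn$ on the support of $\vartheta$. In the identity
$$\mathcal T_0(\vartheta G)=\vartheta H+\langle\nabla\vartheta+\vartheta\beta,G\rangle,$$
the last term therefore has Lipschitz constant at most $C/n$. By (2),
$$\mu(\vartheta H)\le\frac{Cn}{\log n}\mathcal S+\frac CnW.$$

To control the remaining region, integrate the inequality
$$p(x+w)\ge p(x)\exp\big(\langle\beta(x),w\rangle-M_1(\beta)|w|^2/2\big)$$
over $x$. This shows that $\beta$ is sub-Gaussian under $P$, so $\mathbb E_P[1-\vartheta]\le C2^{-n}$. Since $H$ is bounded by $C$,
$$|\mu((1-\vartheta)H)|\le C\big(\mu(1-\vartheta)+2\mathbb E_P[1-\vartheta]\big)\le\frac CnW+C2^{-n}.$$
Finally, $|\mu(F-L_{J+n'}F)|\le C2^{-n}$. Inserting these bounds in (4) and taking the supremum over $h$ gives
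$$W\le\frac{Cn}{\log n}\mathcal S+\Big(\frac14+\frac Cn\Big)W+C2^{-n}.$$
Choose $n=\max(n_0,\lceil\log_2(1/\epsilon)\rceil)$ for a large constant $n_0$, and absorb the middle term. ∎

## Appendix B. Proof of Proposition 2

Throughout, $d\in\{2,3\}$ and constants are absolute. For a tensor $X=(X_{abc})$, write
$$X(\xi)_a=\sum_{b,c}X_{abc}\xi_b\xi_c,\qquad\langle X,\nabla^2G\rangle=\sum_{a,b,c}X_{abc}\partial_b\partial_cG_a.$$

### B.1. An algebraic lemma

For a homogeneous polynomial map $Z:\mathbb R^d\to\mathbb R^d$, define
$$\Pi_Z=|\xi|^2|Z|^2-\langle\xi,Z\rangle^2,\qquad V_Z=\frac{|Z|^2\xi-\langle\xi,Z\rangle Z}{\Pi_Z}.$$
Where $\Pi_Z\ne0$, the field $V_Z$ is odd and homogeneous of degree $-1$, with $\langle\xi,V_Z\rangle=1$ and $\langle Z,V_Z\rangle=0$.

**Lemma 6** (Linearization away from nine lines). *There is an integer $A$ with the following property. For every $|X|\le1$ and $\eta\in(0,1/2]$, there are a homogeneous polynomial map $Z$ of degree at most two, a vector $\ell$ with $|\ell|\le A$, and unit vectors $\theta_1,\dots,\theta_9$ such that*
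$$\Pi_Z(\xi)\neq0,\qquad|\partial^\alpha V_Z(\xi)|\le\eta^{-A},\qquad\big|\partial^\alpha\big(\langle X(\xi),V_Z(\xi)\rangle-\langle\ell,\xi\rangle\big)\big|\le\eta^3$$
*for all $|\alpha|\le2$ and all unit $\xi$ at distance at least $\eta$ from every line $\mathbb R\theta_j$.*

*Proof.* We first find an exact decomposition
$$X(\xi)=q(\xi)Z(\xi)+\langle\ell,\xi\rangle\xi\tag{5}$$
in which $q$ is a polynomial, $|\ell|\le A_0$ for an absolute constant $A_0$, and $\Pi_Z$ vanishes on at most nine lines.

If $X(\xi)$ is always parallel to $\xi$, the identities $\xi_aX_b=\xi_bX_a$ give $X(\xi)=\langle\ell,\xi\rangle\xi$. In that case take $q=0$ and $Z=e_1$. Otherwise, if $d=2$, take $q=1$, $Z=X$ and $\ell=0$. Then $\Pi_Z$ is the square of a nonzero binary cubic.

In the remaining case $d=3$, write $\xi\times X(\xi)=qY$, where $q$ is the greatest common divisor of the three components. The map $Y$ is nonzero and homogeneous, and $\langle\xi,Y\rangle=0$. Its degree $r$ therefore lies in $\{1,2,3\}$. By Euler's identity,
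$$0=\nabla\langle\xi,Y\rangle=(r+1)Y+\xi\times\operatorname{curl}Y.$$
So $Z=-\operatorname{curl}Y/(r+1)$ satisfies $\xi\times Z=Y$. The quadratic map $X-qZ$ is then parallel to $\xi$, which gives (5).

For nonzero polynomials of bounded degree, compactness of the unit spheres of coefficients gives $|q||Y|\le C|qY|$ in coefficient norms. Hence $qZ$ and $\ell$ are bounded. Also $\Pi_Z=|Y|^2$. The components of $Y$ are coprime, so Bézout's theorem allows at most $r^2\le9$ common zeros in the projective plane. This establishes (5).

Now fix $\eta$. Let $M(\eta)$ be the infimum of the numbers $M$ for which the conclusion holds for all $|X|\le1$, with $|\ell|\le A_0$ and with $M$ in place of $\eta^{-A}$. For a given $X$, the data from (5) make $\langle X(\xi),V_Z\rangle-\langle\ell,\xi\rangle$ vanish identically. The same data thus work for all nearby tensors, with some finite $M$. Compactness of the unit ball gives $M(\eta)<\infty$.

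The function $M$ is non-increasing and is defined by a first-order formula in polynomial inequalities. It is semialgebraic by the Tarski–Seidenberg theorem. A semialgebraic function of one variable has at most polynomial growth [1, Prop. 2.6.1]. Applying this in the variable $1/\eta$ gives $M(\eta)<\eta^{-A}$ for a sufficiently large $A$. ∎

### B.2. Solving on one block

For a matrix field $\Psi$, put $(\operatorname{div}\Psi)_a=\sum_b\partial_b\Psi_{ab}$. If $\Psi$ is skew-symmetric, this vector field is divergence free.

**Lemma 7** (One bounded Hessian component). *There is an integer $B$ with the following property. Let $N\ge2$, $M_1(F)\le1$ and $G^0=\nabla\Delta^{-1}\Theta_N(D)F$. For every $|X|\le1$ there is a smooth real skew-symmetric field $\Psi$ with*
$$\max_{j\le3}M_j(G^0)+\max_{j\le4}M_j(\Psi)\le CN^B,\qquad M_0\big(\langle X,\nabla^2(G^0+\operatorname{div}\Psi)\rangle\big)\le C.$$

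*Proof.* If $\sigma$ is smooth and supported in $\{1\le|\xi|\le2N\}$, then
$$M_0(\sigma(D)F)\le CN^{3/2}\|\sigma\|_{C^2}.\tag{6}$$
Indeed, $F$ may be replaced by the bounded function $F-L_{-1}F$. For $d\le3$, the $L^1$ norm of the kernel is at most $C\|\sigma\|_{H^2}$.

Apply Lemma 6 with $\eta=1/(8N)$. Let $P_j$ be the orthogonal projection onto $\theta_j^\perp$, and set
$$\zeta_j(\xi)=\varphi(4P_j\xi),\qquad\tilde\zeta_j=\zeta_j\prod_{i<j}(1-\zeta_i)\quad(1\le j\le9),\qquad\tilde\zeta_0=\prod_{i=1}^9(1-\zeta_i).$$
The functions $\tilde\zeta_j$ are even and sum to one. Each is the Fourier transform of a measure of total variation at most $C$.

On the support of $\Theta_N\tilde\zeta_0$, the direction $\xi/|\xi|$ is at distance at least $\eta$ from the nine lines. For $j\ge1$, on the support of $\Theta_N\tilde\zeta_j$ we have $|P_j\xi|\le1/2$ and $|\langle\theta_j,\xi\rangle|\ge1/2$. Hence
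$$\gamma=-i\Theta_N\Big(\tilde\zeta_0V_Z+\sum_{j=1}^9\tilde\zeta_j\frac{\theta_j}{\langle\theta_j,\xi\rangle}\Big)$$
is smooth, with $\|\gamma\|_{C^2}\le CN^A$ and $i\langle\xi,\gamma\rangle=\Theta_N$.

Obtain $\Psi_{ab}$ from $F$ by the real even multiplier $-i(\gamma_a\xi_b-\gamma_b\xi_a)/|\xi|^2$. Comparing symbols gives $G^0+\operatorname{div}\Psi=\gamma(D)F$. The polynomial bounds follow from (6) with $B=A+5$. It remains to treat the ten terms of $\gamma$.

The first term contributes to $\langle X,\nabla^2\gamma(D)F\rangle$ the symbol
$$i\Theta_N\tilde\zeta_0\langle\ell,\xi\rangle+i\Theta_N\tilde\zeta_0e,\qquad e=\langle X(\xi),V_Z\rangle-\langle\ell,\xi\rangle.$$
The first part acts on $\langle\ell,\nabla F\rangle$ by convolution with a measure of bounded mass. Since $e$ is homogeneous of degree one, the second part has $C^2$ norm at most $CN\eta^3$. By (6), both contributions are bounded.

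For $j\ge1$, the $j$th term gives a field $\theta_jU$, where
$$\partial_{\theta_j}U=F^j:=(\Theta_N\tilde\zeta_j)(D)F,\qquad M_0(F^j)+M_1(F^j)\le C.$$
Thus $\partial_{\theta_j}\nabla U$ is bounded. The spectrum of $F^j$ lies in $\{|\langle\theta_j,\xi\rangle|\ge1/2\}$. So $U$ is the convolution of $F^j$, along the line $\mathbb R\theta_j$, with a fixed integrable kernel whose transform equals $1/(it)$ for $|t|\ge1/4$. This gives $M_0(U)\le C$. The spectrum of $U$ also lies in $\{|P_j\xi|\le1/2\}$, so Bernstein's inequality bounds its second derivatives along $\theta_j^\perp$. Hence $M_2(U)\le C$. ∎

### B.3. Adding the blocks

Let $b=\lfloor(\log_2n)/(4B)\rfloor$, $N=2^b$, $k=\lceil n/b\rceil$ and $n'=kb$. Then $N^B\le n^{1/4}$ and $k\le Cn/\log n$.

For $i=0,\dots,k-1$, put $F_i(y)=N^iF(N^{-i}y)$, which is 1-Lipschitz. We construct fields $\tilde G_i$ in order of increasing $i$, with
$$\operatorname{div}\tilde G_i=\Theta_N(D)F_i,\qquad\max_{j\le3}M_j(\tilde G_i)\le CN^B.\tag{7}$$
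Set $G_i(x)=N^{-2i}\tilde G_i(N^ix)$ and $G=\sum_iG_i$. Then $\operatorname{div}G=(L_{n'}-L_0)F$ and $M_0(G)+M_1(G)\le CN^B$. Only $M_2(G)$ remains to be controlled.

We treat the residue classes modulo $q=2B$ separately. Define
$$T_i(y)=\sum_{l<i,\ l\equiv i\ (\mathrm{mod}\ q)}(\nabla^2G_l)(N^{-i}y),\qquad t_i=M_0(T_i).$$
By (7) for the earlier indices,
$$M_1(T_i)\le CN^B\sum_{r\ge1}N^{-qr}\le CN^{-B}.$$
For $z\in\mathbb Z^d$, let $\chi_z(y)=\chi(N^{-B}y-z)$ and $y_z=N^Bz$. On the support of $\chi_z$ we have $|T_i(y)-T_i(y_z)|\le C$.

Apply Lemma 7 to $F_i$ with $X=T_i(y_z)/|T_i(y_z)|$, or with $X=0$ if the denominator vanishes. Call the resulting field $\Psi_z$, and put
$$\tilde G_i=G^0+\operatorname{div}\Big(\sum_z\chi_z\Psi_z\Big).$$
This satisfies (7) with a constant independent of $i$. A derivative falling on $\chi_z$ gains a factor $N^{-B}$, so
$$\nabla^2\tilde G_i=\sum_z\chi_z\nabla^2(G^0+\operatorname{div}\Psi_z)+O(1).$$
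Replacing $T_i(y)$ by $T_i(y_z)$ in the $z$th term and using Lemma 7 gives
$$\langle T_i,\nabla^2\tilde G_i\rangle\le Ct_i+CN^B.$$

Now $T_{i+q}$ is a dilation of $T_i+\nabla^2\tilde G_i$. Expanding the square yields
$$t_{i+q}^2\le t_i^2+Ct_i+CN^{2B},$$
and $t_i=0$ for $i<q$. The maximum $t$ of the $t_i$ over $i<k+q$ therefore satisfies $t^2\le Ckt+CkN^{2B}$. Consequently
$$M_2(G)\le qt\le C(k+\sqrt k\,N^B)\le Cn/\log n.\qquad∎$$

## Appendix C. Proof of Theorem 3

### C.1. A periodic example

**Lemma 8** (A product in three directions). *For every large integer $k$ there are smooth functions $f,h$ on $\mathbb T^2=\mathbb R^2/\mathbb Z^2$ with*
$$M_0(f)\le k^{3k},\qquad M_0(h)+M_1(h)\le C,\qquad\int fh\ge k/2,$$
*such that all periodic functions $\Phi$ and vector fields $G$ satisfy*
$$\Big|\int f\Phi\Big|\le C\|\Phi\|,\qquad\Big|\int f\operatorname{div}G\Big|\le C\|G\|.$$

*Proof.* Let $\omega_1=(1,0)$, $\omega_2=(0,1)$ and $\omega_3=(-1,-1)$, and continue the sequence with period three. Its partial sums are bounded. Put $u_j=\omega_j/|\omega_j|^2$, and let $\tau_j$ be a unit vector orthogonal to $\omega_j$.

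Choose smooth 1-periodic functions as follows:

- $\rho\ge0$ has mean one and is supported in $[0,1/4]$ modulo one;
- $0\le\kappa\le1$ equals one near that interval and is supported in $[-1/8,3/8]$ modulo one;
- $\psi'=1$ on the support of $\kappa$;
- $R'=\rho-1$.

With $\lambda=k^2$ and $\phi_j(x)=\lambda^j\langle\omega_j,x\rangle$, define
$$\nu_j=\prod_{i=1}^j\rho(\phi_i),\qquad w_j=\nu_j-\nu_{j-1}=\nu_{j-1}R'(\phi_j),\qquad f=-\sum_{j=1}^k\partial_{u_j}w_j,$$
$$\alpha_j=\prod_{i=1}^{j-1}\kappa(\phi_i),\qquad h_j=\lambda^{-j}\alpha_j\psi(\phi_j),\qquad h=\sum_{j=1}^kh_j.$$
Then $M_0(f)\le k(C\lambda)^k\le k^{3k}$ for large $k$, and $M_0(h)\le C$.

**Basic estimates.** Modulo one, $\phi_i$ is uniformly distributed. It is determined up to $O(1/\lambda)$ by the $(i+1)$st base-$\lambda$ digits of $x_1$ and $x_2$, and these digit pairs are independent. Hence nonnegative periodic $C$-Lipschitz functions $\rho_i$ satisfy
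$$\int\prod_i\rho_i(\phi_i)\le\prod_i\Big(\int_0^1\rho_i+C/\lambda\Big).$$
Applying this with factors $\rho$ and at most one factor $|\rho'|$ gives, for $j\le k$,
$$\int\nu_j\le C,\qquad\int|\nabla\nu_j|\le C\lambda^j.$$

By mollification we may take $\Phi$ and $G$ smooth. Since $\partial_{u_j}\phi_j=\lambda^j$, an integration by parts gives, for $R_*\in\{R,\psi\}$,
$$\Big|\int\nu_{j-1}R_*'(\phi_j)\Phi\Big|\le\frac C\lambda\big(M_0(\Phi)+M_1(\Phi)\big).\tag{8}$$
Since $\partial_{\tau_j}\phi_j=0$, integrating by parts along $u_j$ and then along $\tau_j$ gives
$$\Big|\int w_j\partial_{\tau_j}\Phi\Big|=\lambda^{-j}\Big|\int R(\phi_j)\big(\partial_{\tau_j}\nu_{j-1}\,\partial_{u_j}\Phi-\partial_{u_j}\nu_{j-1}\,\partial_{\tau_j}\Phi\big)\Big|\le\frac C\lambda M_1(\Phi).\tag{9}$$
By (8), $|\int f\Phi|=|\sum_j\int w_j\partial_{u_j}\Phi|\le C\|\Phi\|$.

**Testing against divergences.** The quadratic map
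$$X(\xi)=(\xi_1^2-2\xi_1\xi_2,\ \xi_2^2-2\xi_1\xi_2)$$
fixes every $\omega_j$. Each component of $X(\xi)-\langle u_j,\xi\rangle\xi$ therefore vanishes at $\omega_j$ and is divisible by $\langle\tau_j,\xi\rangle$. In terms of differential operators,
$$\langle X,\nabla^2G\rangle=\partial_{u_j}\operatorname{div}G+\partial_{\tau_j}\Phi_j,$$
where $\Phi_j$ is a linear combination, with bounded coefficients, of first derivatives of $G$. The left side does not depend on $j$, so the sum over $j$ telescopes:
$$\int f\operatorname{div}G=\int(\nu_k-1)\langle X,\nabla^2G\rangle-\sum_j\int w_j\partial_{\tau_j}\Phi_j.$$
By (9), this is at most $C(1+k/\lambda)\|G\|$ in absolute value.

**The Lipschitz bound.** Because $|\nabla\alpha_j|\le C\lambda^{j-1}$,
$$\nabla h=\sum_j\alpha_j\psi'(\phi_j)\omega_j+O(k/\lambda).$$
At a given point, let $J\le k$ be the last index with $\alpha_J\ne0$. For $j<J$ we have $\psi'(\phi_j)=1$, so the sum equals $\sum_{j<J}\alpha_j\omega_j+O(1)$. The $\alpha_j$ are non-increasing and lie in $[0,1]$. Summation by parts gives $M_1(h)\le C$.

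**The pairing.** We have $\int fh=\sum_{i,j}\int w_j\partial_{u_j}h_i$. A term with $i>j$ is at most $M_0(h_i)\int|\nabla w_j|\le C\lambda^{j-i}$ in absolute value. These terms total $O(k/\lambda)$.

On the support of $\nu_{j-1}$ we have $\nabla h_i=\omega_i$ for $i<j$, and $\partial_{u_j}h_j=\psi'(\phi_j)$. For fixed $j$, the terms with $i<j$ therefore total
$$\langle u_j,\omega_1+\dots+\omega_{j-1}\rangle\int w_j=O(1/\lambda)$$
by (8). Since $\rho\psi'=\rho$, the term with $i=j$ equals
$$\int\nu_j-\int\nu_{j-1}\psi'(\phi_j)=1+O(j/\lambda),$$
again by (8). Hence $\int fh=k+O(1)$. ∎

### C.2. Transfer to the target

We regard functions on $\mathbb T^2$ as functions of the first two coordinates of $\mathbb R^d$. For compactly supported $\Phi$, let $\operatorname{Per}\Phi$ be obtained by integrating out the other coordinates and summing over $\mathbb Z^2$ translates. For vector fields, keep only the first two components. Then $\operatorname{Per}\chi=1$ and
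$$\operatorname{Per}(\chi p\,\mathcal Tg)=\operatorname{div}\operatorname{Per}(\chi pmg)-\operatorname{Per}\langle\nabla\chi,pmg\rangle.\tag{10}$$
By Assumption A, both periodizations on the right have norm at most $C\|g\|$. Fix a smooth compactly supported $\tilde\chi$ that equals one on the support of $\chi$.

Take $k=\lfloor\Lambda(\epsilon)/6\rfloor$, so that $k^{3k}\le\epsilon^{-1/2}$, and let $f,h$ be given by Lemma 8. The number $\bar f=\mathbb E_P[\chi f]=\int_{\mathbb T^2} f\operatorname{Per}(\chi p)$ is bounded by $C$. For $\delta\le\epsilon$, define
$$\frac{dQ}{dP}=1+\delta(\chi f-\bar f).$$
For small $\epsilon$ this is a probability density within $\epsilon^{1/3}$ of one.

Since $\mathbb E_P[\mathcal Tg]=0$, identity (10) and Lemma 8 give
$$|\mathbb E_Q[\mathcal Tg]|=\delta\Big|\int_{\mathbb T^2}f\operatorname{Per}(\chi p\,\mathcal Tg)\Big|\le C\delta\|g\|.$$
Choose $\delta=\epsilon/C$, so that $\mathcal S(Q)\le\epsilon$. The function $\tilde h=\tilde\chi h/p$ is bounded by $C$ and is $C$-Lipschitz, while
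$$\mathbb E_Q[\tilde h]-\mathbb E_P[\tilde h]=\delta\Big(\int_{\mathbb T^2}fh-\bar f\,\mathbb E_P[\tilde h]\Big)\ge\delta(k/2-C).$$
Thus $W(Q)\ge C^{-1}\epsilon\Lambda(\epsilon)$. ∎

## Appendix D. Proof of Theorem 4

For a mean-zero trigonometric polynomial $h$ on $\mathbb T^2$, put $\tilde h=\tilde\chi h/p$ and $\mathcal R'h=\operatorname{Per}(\chi pm\,\mathcal R\tilde h)$. Extend $\mathcal R'$ complex-linearly. We have $\|\mathcal R'h\|\le CKM_1(h)$. By (10),
$$\operatorname{div}\mathcal R'h=h+E_1h+E_2h,$$
where
$$E_1h=\operatorname{Per}\big(\chi p(\mathcal T\mathcal R\tilde h-\tilde h+\mathbb E_P[\tilde h])\big),\qquad E_2h=\operatorname{Per}\big(\langle\nabla\chi,pm\mathcal R\tilde h\rangle-\chi p\,\mathbb E_P[\tilde h]\big).$$
These satisfy $M_0(E_1h)\le C\epsilon M_1(h)$ and $\|E_2h\|\le C(K+1)M_1(h)$.

For $\xi\in\mathbb Z^2\setminus\{0\}$, let $e_\xi(x)=e^{2\pi i\langle\xi,x\rangle}$, and let $\gamma(\xi)$ be the Fourier coefficient of $\mathcal R'e_\xi$ at $\xi$. The bounds above give
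$$2\pi i\langle\xi,\gamma(\xi)\rangle=1+O\big(\epsilon|\xi|+(K+1)/|\xi|\big).\tag{11}$$
The operator $\Gamma:e_\xi\mapsto\gamma(\xi)e_\xi$ is the average of the conjugates of $\mathcal R'$ by translations. Hence $M_2(\Gamma h)\le CKM_1(h)$.

Choose $N=2^b\in[1/(2\epsilon),1/\epsilon]$ and set
$$h_\pm=\sum_{\xi\ne0}\Theta_N(\xi)\frac{(\xi_1\mp i\xi_2)^3}{|\xi|^6}e_\xi.$$
We claim that $M_1(h_\pm)\le C$. A first derivative of $h_\pm$ has coefficients $\Theta_N\Omega$, where $\Omega$ is homogeneous of degree $-2$ and has mean zero on circles centered at the origin. Write $\Theta_N=\sum_{r=0}^{b-1}\Theta_2(2^{-r}\cdot)$. By Poisson summation, the derivative equals
$$\sum_{r=0}^{b-1}\sum_{z\in\mathbb Z^2}\kappa_0(2^r(x+z)),$$
where $\kappa_0$ is the Schwartz function with Fourier transform $\Theta_2\Omega$. Since $\kappa_0(0)=0$, we have $|\kappa_0(x)|\le C\min(|x|,|x|^{-3})$. The double sum is therefore bounded uniformly in $b$ and $x$, as claimed.

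Finally,
$$\sum_\pm(\partial_1\pm i\partial_2)^2\big((\Gamma h_\pm)_1\pm i(\Gamma h_\pm)_2\big)(0)=-8\pi^2\sum_{\xi\ne0}\frac{\Theta_N(\xi)}{|\xi|^2}\langle\xi,\gamma(\xi)\rangle.$$
The left side has modulus at most $CK$. By (11), the right side has modulus at least $C^{-1}\log N-C\epsilon N-C(K+1)$. Hence $K\ge C^{-1}\log(1/\epsilon)$ for small $\epsilon$. ∎

## Appendix E. Proof of Corollary 5

Take $Q$ from Theorem 3 with $\epsilon=n^{-1/d}$. Its third moment is bounded uniformly in $n$.

For large $n$, a distribution with bounded third moment is within $L^2$ Wasserstein distance $Cn^{-1/d}$ of a distribution supported on at most $n$ points [8, Cor. 6.7]. Let $Q_n$ be such an approximation of $Q$. For $\|g\|\le1$, Assumption A gives
$$|\mathcal Tg(x)-\mathcal Tg(y)|\le C(1+|y|)|x-y|.$$
By Cauchy–Schwarz, $\mathcal S(Q_n)\le\mathcal S(Q)+Cn^{-1/d}$. The triangle inequality gives $W(Q_n)\ge W(Q)-Cn^{-1/d}$. This proves the first claim.

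Conversely, let $Q_n$ be any sample of at most $n$ points. Balls of radius $C^{-1}n^{-1/d}$ around these points cover at most half of the unit cube, on which $p$ is bounded below. Testing with the distance to the sample gives $W(Q_n)\ge C^{-1}n^{-1/d}$. For $d\in\{2,3\}$, Theorem 1 with $\epsilon=1/n$ gives
$$W(Q_n)\le\frac Cn+C\,\mathcal S(Q_n)\frac{\log n}{\log\log n}.$$
For large $n$ the first term is at most $W(Q_n)/2$, which proves the second claim. ∎

## References

[1] J. Bochnak, M. Coste and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[2] J. Bourgain and H. Brezis. On the equation div Y = f and application to control of phases. *J. Amer. Math. Soc.* 16, 2003.

[3] S. Conti, D. Faraco and F. Maggi. A new approach to counterexamples to $L^1$ estimates: Korn's inequality, geometric rigidity, and regularity for gradients of separately convex functions. *Arch. Ration. Mech. Anal.* 175, 2005.

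[4] X. Fang, Q.-M. Shao and L. Xu. Multivariate approximations in Wasserstein distance by Stein's method and Bismut's formula. *Probab. Theory Related Fields* 174, 2019.

[5] T. Gallouët, G. Mijoule and Y. Swan. Regularity of solutions of the Stein equation and rates in the multivariate central limit theorem. arXiv:1805.01720, 2018.

[6] J. Gorham, A. B. Duncan, S. J. Vollmer and L. Mackey. Measuring sample quality with diffusions. *Ann. Appl. Probab.* 29, 2019. arXiv:1611.06972.

[7] J. Gorham and L. Mackey. Measuring sample quality with Stein's method. *Adv. NIPS* 28, 2015.

[8] S. Graf and H. Luschgy. *Foundations of Quantization for Probability Distributions*. Lecture Notes in Math. 1730, Springer, 2000.

[9] K. Kazaniecki and M. Wojciechowski. On Bernstein type quantitative estimates for Ornstein non-inequalities. arXiv:2206.13666, 2022.

[10] Q. Liu, L. Mackey and C. Oates. Probabilistic inference and learning with Stein's method. arXiv:2603.07467, 2026.

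[11] C. T. McMullen. Lipschitz maps and nets in Euclidean space. *Geom. Funct. Anal.* 8, 1998.

[12] D. Ornstein. A non-inequality for differential operators in the $L_1$ norm. *Arch. Ration. Mech. Anal.* 11, 1962.

[13] D. Preiss. Additional regularity for Lipschitz solutions of PDE. *J. Reine Angew. Math.* 485, 1997.

[14] M. Raič. A multivariate CLT for decomposable random vectors with finite second moments. *J. Theoret. Probab.* 17, 2004.

[15] A. Uchiyama. A constructive proof of the Fefferman–Stein decomposition of BMO($\mathbb R^n$). *Acta Math.* 148, 1982.
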